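# Sharp lower bounds for computing zeros of monotone maps in several Lebesgue spaces at once, with applications to integral equations and optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A:L_p\to L_{p'}$ be a bounded maximal monotone map with a zero, where $L_p=L_p[0,1]$ and $1<p<\infty$. For each $p$, a regularized iteration built on the duality map of $L_p$ converges strongly to a zero of $A$. We show that, although the spaces are nested, these convergence theorems exclude one another. If a randomized method sees only values of $A$ and is not told $p$, then its worst-case probabilities of convergence, summed over all $p$, are at most $1$. More generally, all its worst-case guarantees of the form "a zero in $L_q$ implies convergence in $L_s$", $p\le s\le q<\infty$, are matched by running the iteration, with damped steps, at a randomly drawn exponent. We also determine the optimal guarantees for maps with a unique zero. For deterministic methods, the obstruction already occurs for linear integral equations with entire positive semidefinite kernels.

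*Keywords:* monotone operators, $L_p$ spaces, strong convergence, lower bounds, integral equations, convex optimization.

*MSC:* 47H05, 47J25, 65J20.

## 1. Introduction

Let $L_p=L_p[0,1]$ be the real Lebesgue space, let $p'$ be the conjugate exponent, and write $\langle x,g\rangle=\int_0^1xg$. A map $A:L_p\to L_{p'}$ is *monotone* if
$$\langle x-y,Ax-Ay\rangle\ge0\quad\text{for all }x,y,$$
and *bounded* if it is bounded on bounded sets. Gradients of convex functionals and positive semidefinite integral operators are the basic monotone maps. We are concerned with the problem
$$\text{find }x\in L_p\text{ such that }Ax=0.\tag{1.1}$$

In Hilbert space, Bruck [5] solved (1.1) by an explicit regularized iteration. Its Banach space versions (see [1, 7]) use the normalized duality map, which on $L_p$ is
$$J_px=\|x\|_p^{2-p}|x|^{p-1}\operatorname{sgn}x.$$
Bello, Uba, Omojola, Onyido and Udeani state the following result.

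**Theorem 1.1** ([2, Theorems 3.1 and 3.2]). *Let $1<p\le2$ and let $A:L_p\to L_{p'}$ be bounded and maximal monotone, with a zero. If $\{\alpha_n\}$ and $\{\theta_n\}$ are acceptably paired in the sense of Bruck and $\sup_n\alpha_n/\theta_n$ is small enough, then*
$$x_{n+1}=J_p^{-1}(J_px_n-\alpha_nAx_n-\alpha_n\theta_nJ_px_n)\tag{1.2}$$
*converges in $L_p$ to the zero of least norm.*

One reason given in [2] for treating only $p\le2$ is the inclusion $L_q\subset L_p$ for $q\ge p$. This suggests two ways of improving the theorem.

- Can one algorithm solve (1.1) for several exponents, for instance in $L_{3/2}$ and in Bruck's space $L_2$?
- If a problem posed in $L_p$ happens to have a zero in $L_q$, can one obtain convergence in $L_q$ without knowing $q$?

In this paper we answer both questions for arbitrary methods that access $A$ through its values. No continuity, linearity or limit on memory or computation is imposed.

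The first answer is negative, in a sharp form. For $m$ different exponents, the best success probability that can be guaranteed on all of them is $1/m$, and it is attained by guessing the exponent. In fact, the worst-case convergence guarantees of every method are dominated by those of (1.2), with damped steps, at a suitably distributed random exponent (Theorem 3.4).

The second answer is negative in general and positive when the zero is unique. In the latter case it suffices to truncate the iterates at a level determined by the data (Theorem 3.3). Without truncation, (1.2) generically diverges in every stronger Lebesgue norm, even for an integral equation whose only solution is the constant $1$ (Theorem 4.2).

The obstruction is that a problem with exactly one zero in $L_q$ may extend to $L_p$ and have further zeros there. Finitely many evaluations cannot distinguish it from a problem which retains only one of these rougher zeros.

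We make the following remarks on earlier work.

- The closest negative results known to us concern one fixed space. Menikhes [10, 11] studied non-regularizable integral equations in $C[0,1]$ and the role played by extensions of the operator. Ben-Artzi, Hansen, Nevanlinna and Seidel [3] showed that general infinite linear systems cannot be solved in one limit from their matrix entries. In our setting each class of problems is solvable by itself, and the lower bound concerns solving them together.
- Mathé and Hofmann [9] show that regularization schemes for linear equations blow up in the norm of the underlying space when it contains no best approximate solution. On the positive side, a penalty that is too strong can still give convergence in a weaker norm if the operator is linked to a scale of spaces [12]. Theorem 4.1 shows that, without such a link, every deterministic method that converges on $L_p$ can blow up even in $L_1$, at any prescribed solution outside $L_p$.
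- Our proof combines the resisting oracles of Nemirovski and Yudin [13] with the locking argument of Blum and Blum [4] from inductive inference. Hierarchies of teams and of success probabilities are known in that subject [16, 17]. The nonlinear examples use Nesterov's smoothing [14].

## 2. Preliminaries

We put $\|x\|_q=\infty$ if $x\notin L_q$. Recall that $\|x\|_q$ is nondecreasing in $q$.

**Definition 2.1.** A *deterministic method* is a sequence of arbitrary maps $\Phi_n:L_1^{n-1}\to L_1$ and $\Psi_n:L_1^n\to L_1$. Applied to $A$, it produces *queries* and *outputs*
$$y_n=\Phi_n(Ay_1,\dots,Ay_{n-1}),\qquad x_n=\Psi_n(Ay_1,\dots,Ay_n).$$
We call $Ay_n$ the $n$th *answer*, and put $x_0=0$.

A *randomized method* is a family of deterministic methods indexed by a probability space $(\Omega,\mathbb P)$, such that $y_n$ and $x_n$ are $L_1$-valued random variables whenever $A:L_1\to L_\infty$ is Lipschitz. For sets not known to be measurable, $\mathbb P$ denotes outer probability.

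Algorithms using finitely many evaluations per step are included, by repeating outputs.

**Definition 2.2.** Let $1<p\le s\le q<\infty$. Denote by $\mathcal M(p,q)$ the class of single-valued bounded maximal monotone maps $A:L_p\to L_{p'}$ having a zero in $L_q$. A run on such a map *succeeds in $L_s$* if all its queries lie in $L_p$ and $\|x_n-z\|_s\to0$ for some zero $z\in L_s$. For a given method, put
$$\sigma(p,s,q)=\inf_{A\in\mathcal M(p,q)}\mathbb P(\text{the run on }A\text{ succeeds in }L_s).$$
Let $\sigma_1(p,s,q)$ be the same infimum over those $A\in\mathcal M(p,q)$ which have exactly one zero in $L_p$.

Thus a method may be designed for particular exponents, but it does not receive $p$ as an input and cannot probe the domain of $A$.

Write $\phi(y,x)=\|y\|_r^2-2\langle y,J_rx\rangle+\|x\|_r^2$, so that $\phi(y,x)\ge(\|y\|_r-\|x\|_r)^2$. We use the following standard facts.

**Lemma 2.3.** *Let $1<r<\infty$ and $\kappa=\min\{1,r'-1\}$.*

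1. ([15]) *A single-valued monotone map $A:L_r\to L_{r'}$ is maximal monotone if and only if it is norm-to-weak continuous. Its zeros then form a closed convex set, and $Ax=0$ if and only if $\langle y-x,Ay\rangle\ge0$ for all $y$, or equivalently for a dense set of $y$.*
2. ([1, 18]) *For $u,v\in L_{r'}$,*
$$\|J_r^{-1}u-J_r^{-1}v\|_r\le C_r\max\{\|u\|_{r'},\|v\|_{r'}\}^{1-\kappa}\|u-v\|_{r'}^\kappa.$$
3. ([8]) *If $\phi(y,x_n)\to0$, then $x_n\to y$ in $L_r$.*

By (1), if $p\le r\le q$, every $A\in\mathcal M(p,q)$ restricts to a member of $\mathcal M(r,r)$.

We need a version of Theorem 1.1 for all exponents, with steps that require no prior knowledge of $A$. It is a variant of known results [1, 2, 7], proved here by averaging as in [6]. We include the proof also because the inequality $\phi(x,y)\le\|x-y\|^2$ used in [2] fails for $r<2$: for disjointly supported unit vectors $y,d$, one has $\phi(y+td,y)=(1+|t|^r)^{2/r}-1$.

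We use the parameters of [2], shifted so as to lie in $(0,1)$:
$$a_n=\frac1{n+15},\qquad\theta_n=\frac1{\log\log(n+15)}.$$

**Lemma 2.4.** *Let $A\in\mathcal M(r,r)$. Run (1.2) with exponent $r$, with $x_1=0$, and with*
$$\alpha_n=a_n\Lambda_n^{-2/\kappa},\qquad\Lambda_n=1+\frac{\|Ax_n\|_{r'}}{1+\|x_n\|_r}.$$
*Then $x_n$ converges in $L_r$ to the zero $x^*$ of least norm. If $A$ is Lipschitz, the same holds with $\alpha_n=a_n$.*

*Proof.* We omit the subscripts $r,r'$. Put $\tau_n=\alpha_n\theta_n$ and $M_n=\Lambda_n(1+\|x_n\|)$. Both $Jx_n$ and $Jx_{n+1}$ have norm at most $M_n$, and their difference has norm at most $\alpha_nM_n$. By Lemma 2.3(2),
$$\langle x_{n+1}-x_n,Jx_{n+1}-Jx_n\rangle\le\tau_n\gamma_n(1+\|x_n\|)^2,\qquad\gamma_n=C_r\alpha_n^\kappa\Lambda_n^2/\theta_n.$$
In both cases $\gamma_n\to0$, since $\Lambda_n$ is bounded when $A$ is Lipschitz.

Let $D_n(y)=\frac12\phi(y,x_n)$. Convexity of the squared dual norm gives
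$$D_{n+1}(y)-D_n(y)\le\langle x_{n+1}-y,Jx_{n+1}-Jx_n\rangle.$$
Also $\langle x_n-y,Jx_n\rangle=D_n(y)+\frac12\|x_n\|^2-\frac12\|y\|^2$. Using monotonicity, we obtain
$$D_{n+1}(y)\le(1-\tau_n)D_n(y)-\alpha_n\langle x_n-y,Ay\rangle+\tau_nc_n(y),\tag{2.1}$$
where $c_n(y)=\frac12\|y\|^2-\frac12\|x_n\|^2+\gamma_n(1+\|x_n\|)^2$.

Once $\gamma_n\le\frac14$, we have $c_n(y)\le\frac12(\|y\|^2+1)$. Taking $y=x^*$ in (2.1) shows that $\{x_n\}$ is bounded. Hence $\{\Lambda_n\}$ is bounded and $\sum\tau_n=\infty$.

Put $W_n=\prod_{j<n}(1-\tau_j)^{-1}$ and $b_n=W_{n+1}-W_n=\tau_nW_{n+1}$. Then $W_n\to\infty$, and (2.1) becomes
$$\frac{b_n}{\theta_n}\langle x_n-y,Ay\rangle\le W_nD_n(y)-W_{n+1}D_{n+1}(y)+b_nc_n(y).\tag{2.2}$$
Multiply by $\theta_n$ and sum. Since $\theta_n$ decreases to $0$,
$$\sum_{n\le N}b_n\langle x_n-y,Ay\rangle\le\theta_1D_1(y)+\sum_{n\le N}\theta_nb_nc_n(y)=o(W_{N+1}).$$
By Lemma 2.3(1), every weak cluster point of $\bar x_N=\sum_{n\le N}b_nx_n/\sum_{n\le N}b_n$ is a zero. Thus $\liminf\|\bar x_N\|\ge\|x^*\|$.

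Finally, sum (2.2) with $y=x^*$ and use Jensen's inequality:
$$\limsup D_N(x^*)\le\tfrac12\|x^*\|^2-\tfrac12\liminf\|\bar x_N\|^2\le0.$$
Lemma 2.3(3) completes the proof. ∎

Let $\mathcal P$ denote the real polynomials, $\mathcal P_N$ those of degree at most $N$, and $\mathcal E$ the real entire functions, all restricted to $[0,1]$. For $h=\sum c_kt^k$ put $|h|_R=\sum|c_k|R^k$. For a family $G$ of polynomials, $G^\perp$ is its annihilator in $L_1$.

**Lemma 2.5.** *If $v_1,\dots,v_k\in L_1$ are linearly independent, then $h\mapsto(\langle v_j,h\rangle)_j$ maps $\mathcal P$ onto $\mathbb R^k$. In particular:*

1. *If $F\subset L_1$ is a finite-dimensional subspace and $u\notin F$, some polynomial annihilates $F$ but not $u$.*
2. *If $G\subset\mathcal P$ is finite and $v\in L_1$, then $v+h\in G^\perp$ for all $h$ in an infinite-dimensional affine subspace of $\mathcal P$.*

*Proof.* Otherwise a nonzero combination of the $v_j$ would have all its moments equal to zero, which is impossible. For (1), use a basis of $F$ together with $u$. For (2), use a basis of $\operatorname{span}G$. ∎

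We now describe the problems used in the lower bound. Fix $w\in L_1$. A *list* $G$ is a finite or infinite sequence of polynomials $g_j$ with weights $\varepsilon_j>0$ satisfying
$$\varepsilon_j(1+|g_j|_j^2)\le2^{-j}.\tag{2.3}$$
Let $H$ be the Hilbert space with norm $(\sum\varepsilon_j\lambda_j^2)^{1/2}$. The map $Tx=(\langle x,g_j\rangle)_j$ from $L_1$ to $H$ has norm at most $1$. Let $B$ be either $H$ (*affine type*) or the closed convex set $\{\lambda:\sum|\lambda_j|\le1\}$ (*nonlinear type*). Define
$$f_G(x)=\max_{\lambda\in B}\sum_j\varepsilon_j\Big(\lambda_j\langle x-w,g_j\rangle-\tfrac12\lambda_j^2\Big).\tag{2.4}$$
The unique maximizer is the metric projection $\lambda=P_BT(x-w)$. The function $f_G$ is convex and Fréchet differentiable, with gradient
$$A_Gx=T^*P_BT(x-w)=\sum_j\varepsilon_j\lambda_jg_j.$$

We call $A_G$ a *test problem*. It is monotone and $1$-Lipschitz from $L_1$ to $L_\infty$, so its restriction to each $L_p$ is bounded and maximal monotone. Since $f_G\ge0$, with equality exactly on $w+G^\perp$,
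$$A_G^{-1}(0)=w+G^\perp.\tag{2.5}$$
In the affine case $A_Gx=S(x-w)$, where $S$ is the integral operator with kernel $\sum\varepsilon_jg_j(t)g_j(u)$. This kernel is entire by (2.3).

## 3. Main result

We first prove the lower bound, for an arbitrary finite chain of function spaces.

**Theorem 3.1.** *Let $m\ge2$ and let $L_1=Y_1\supset Y_2\supset\dots\supset Y_m\supset\mathcal E$ be linear spaces. Let $w_i\in Y_i\setminus Y_{i+1}$ for $i<m$, and let $w_m=0$. Let $\beta_1,\dots,\beta_m\ge0$ have sum $1$.*

*For every randomized method there are an index $i$ and a test problem with exactly one zero $z$ in $Y_i$, such that $z\in w_i+\mathcal E$ and*
$$\mathbb P(x_n\to z\text{ weakly in }L_1)\le\beta_i.$$
*If $i=1$, then $z=w_1$ and $\mathbb P(\sup_n\|x_n\|_1<\infty)\le\beta_1$. If $\Omega$ is finite, the test problem can be taken of affine type.*

Fix the method and put $w=w_1$. We use the affine type if $\Omega$ is finite, and the nonlinear type otherwise.

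We first observe that, whenever $z_l\in w_l+\mathcal E$ for $l\le i$,
$$\text{no nontrivial combination of }z_2-z_1,\dots,z_i-z_1\text{ lies in }Y_i.\tag{3.1}$$
Indeed, such a combination is $\sum_{l\le i}c_lz_l$ with $\sum c_l=0$. The least $l$ with $c_l\ne0$ is therefore less than $i$. If the combination belonged to $Y_i$, we would get $z_l\in Y_{l+1}$, which is false.

A *stem* is a finite list $G$ together with a constraint on the members $(g,\varepsilon)$ that may be appended to it:

- In the affine case, $g$ must annihilate a given finite-dimensional space $V\subset L_1$, which is required to satisfy $V\cap G^\perp=\{0\}$.
- In the nonlinear case, $\varepsilon\|g\|_\infty\le\delta$ must hold for a given $\delta>0$. Here we put $V=\{0\}$.

A *continuation* of the stem is a list obtained by appending zero, finitely many or infinitely many members that obey the constraint. A *refinement* is a stem whose list is a continuation and whose constraint is at least as strict, meaning $V'\supset V$ or $\delta'\le\delta$. The union of a sequence of successive refinements is a continuation of each of them.

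*Marks of level $i$* for a stem are functions $z_1=w,z_2,\dots,z_i$ such that
$$z_l\in w_l+\mathcal P,\qquad E:=\operatorname{span}\{z_2-w,\dots,z_i-w\}\subset G^\perp.$$

A *position of level $i$ and length $n$* is a stem with marks of level $i$ such that, outside one event of probability at most $2^{-n}$, the first $n$ answers are the same for the test problems of all continuations.

A position of the same level and of length $n'\ge n$ is a *successor* of this position if its stem is a refinement and each of its marks has the form
$$z_l'=z_l+\sum_{n<j\le n'}d_{l,j},\qquad d_{l,j}\in\mathcal P,\quad|d_{l,j}|_j\le2^{-j}.\tag{3.2}$$
This relation is reflexive and transitive.

**Lemma 3.2.** *For every $N$, every position of level $i$ and length $n$ has a successor of length $n+1$ whose list $G'$ is such that $\mathcal P_N\cap\operatorname{span}G'$ has codimension at most $i-1$ in $\mathcal P_N$.*

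*Proof.* **Step 1: fixing one answer.** Consider a stem with marks, an $L_1$-valued random variable $y$, and $\eta>0$. We claim that we can change the marks by polynomials of $|\cdot|_{n+1}$-norm at most $\eta$ and refine the stem so that, outside an event of probability at most $\eta$, the values $f_{G'}(y)$ and $A_{G'}y$ are the same for all continuations $G'$.

In the affine case $y$ takes finitely many values. We treat them one at a time, dividing $\eta$ among them, and so may assume that $y$ is constant. Put $u=y-w$.

Choose $d_2,\dots,d_i\in\mathcal P\cap G^\perp$ linearly independent modulo $E$, and let
$$E_t=\operatorname{span}\{z_l+td_l-w:2\le l\le i\}\subset G^\perp.$$
By (3.1), the vectors $z_l-w$ and $d_l$, $2\le l\le i$, are jointly independent. Hence $E_t\cap E_{t'}=\{0\}$ for $t\ne t'$. Since $V\cap G^\perp=\{0\}$, the Borel sets $(V+E_t)\setminus V$ are pairwise disjoint. Only countably many of them contain $u$ with positive probability. Replacing $z_l$ by $z_l+td_l$ for a suitable small $t$, we may therefore assume that
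$$u\notin(V+E)\setminus V\quad\text{almost surely}.\tag{3.3}$$

*Affine case.* If $u\in V$, further members contribute nothing at $y$, and we are done. Otherwise $u\notin V+E$. By Lemma 2.5(1), some polynomial annihilates $V+E$ but not $u$. Append it with a small weight, and replace $V$ by $V+\mathbb Ru$. The conditions $V\cap G^\perp=\{0\}$ and $E\subset G^\perp$ persist, and now $u\in V$.

*Nonlinear case.* Let $h_1,h_2,\dots$ be a basis of the polynomials annihilating $E$. By (3.3) and Lemma 2.5(1), there is an integer $M$ such that, with probability at least $1-\eta$, either $u=0$ or
$$\|u\|_1\le M\quad\text{and}\quad\max_{l\le M}|\langle u,Mh_l\rangle|\ge2.\tag{3.4}$$
Append $Mh_1,\dots,Mh_M$ with small weights. Then decrease $\delta$ until $\delta M$ is smaller than every weight in the resulting finite list.

If $u=0$, both values in question vanish. Suppose that (3.4) holds, and let $g_a$ be a member of the finite list with $|\langle u,g_a\rangle|\ge2$. Take any continuation, and let $\lambda$ be its maximizer in (2.4) at $y$. Suppose that $\lambda_j\ne0$ for an index $j$ beyond the finite list. Move $\lambda_j$ towards $0$, and move $\lambda_a$ in the direction of $\operatorname{sgn}\langle u,g_a\rangle$, both at unit speed. For a short time $\lambda$ stays in $B$. Since $|\lambda_a|\le1$, the objective increases at an initial rate of at least
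$$\varepsilon_a(2-1)-\varepsilon_j|\langle u,g_j\rangle|\ge\varepsilon_a-\delta M>0.$$
This contradicts maximality. Thus $\lambda$ is supported on the finite list and is the maximizer for that list. The claim follows.

**Step 2: fixing $n+1$ answers.** Apply Step 1 successively $n+1$ times, with $\eta=2^{-n-1}/(n+1)$. At the $j$th application, take for $y$ the $j$th query made on the test problem of the current finite list.

Outside the earlier exceptional events, all continuations give the same first $j-1$ answers, so they all lead to this query. After the $j$th application they also give the same $j$th answer, outside one more exceptional event. The total exceptional probability is at most $2^{-n-1}$, and so is the $|\cdot|_{n+1}$-norm of the total change in each mark. We have obtained a successor of length $n+1$.

**Step 3: enlarging the span.** Let $h\in\mathcal P$ annihilate $E$. Because $V\cap G^\perp=\{0\}$, some $g\in\operatorname{span}G$ agrees with $h$ as a functional on $V$. We may append $h-g$ with a small weight. This preserves all the conditions on a position and puts $h$ in the span of the list. Do this for a basis of $\{h\in\mathcal P_N:h\text{ annihilates }E\}$, which has codimension at most $i-1$ in $\mathcal P_N$. ∎

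*Proof of Theorem 3.1.* For a position $\pi$ with list $G$ and length $n$, let $\mu_\pi$ be the law of $\|x_n\|_1$ when the method is applied to $A_G$.

Put $C_0=-1$. We try to choose successively, for $i=1,\dots,m$, a number $C_i>C_{i-1}$ and a position $\pi_i$ of level $i$ such that
$$\mu_\pi\big((C_{l-1},C_l]\big)>\beta_l\quad\text{for all }l\le i\text{ and all successors }\pi\text{ of }\pi_i.\tag{3.5}$$
This is impossible for $i=m$, because the intervals are disjoint and $\sum\beta_l=1$. Let $i$ be the first level at which no choice is possible.

Define a position $\pi^0$ of level $i$ as follows. If $i=1$, take the empty list and length $0$, with $V=\{0\}$ or $\delta=1$. If $i>1$, use Lemma 2.5(2) to add to $\pi_{i-1}$ a mark $z_i$ with
$$\|z_i\|_1>C_{i-1}+1.$$
In this case, deleting the last mark from a successor of $\pi^0$ gives a successor of $\pi_{i-1}$. Hence the inequalities (3.5) with $l<i$ hold for all successors of $\pi^0$.

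Since no choice is possible at level $i$, it follows that for every $C>C_{i-1}$, every successor of $\pi^0$ has a successor $\pi$ with $\mu_\pi((C_{i-1},C])\le\beta_i$. Alternating Lemma 3.2 with this fact, we obtain a chain of successors $\pi^1,\pi^2,\dots$, with lists $G_N$ and lengths $n_N\to\infty$, such that
$$\mu_{\pi^N}\big((C_{i-1},C_{i-1}+N]\big)\le\beta_i\tag{3.6}$$
and $\mathcal P_N\cap\operatorname{span}G_N$ has codimension at most $i-1$ in $\mathcal P_N$. Let $G$ be the union of these lists.

By (3.2), each mark changes along the chain by a series of polynomials whose sum is entire and has supremum norm at most $1$ on $[0,1]$. Denote the limiting marks again by $z_l$. They satisfy
$$z_1=w,\qquad z_l\in w_l+\mathcal E,\qquad z_l-w\in G^\perp,\qquad\|z_i\|_1>C_{i-1}.$$

If $G^\perp$ contained $i$ independent functions, Lemma 2.5 would give $i$ polynomials biorthogonal to them. These would lie in some $\mathcal P_N$ and be independent modulo $\operatorname{span}G$, contrary to the codimension bound. Hence, by (3.1),
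$$G^\perp=\operatorname{span}\{z_2-w,\dots,z_i-w\},\qquad G^\perp\cap Y_i=\{0\}.$$
By (2.5), $z=z_i$ is the only zero of $A_G$ in $Y_i$.

Apply the method to $A_G$, and let
$$Q_N=\{C_{i-1}<\|x_{n_N}\|_1\le C_{i-1}+N\}.$$
Since $G$ is a continuation of the stem of $\pi^N$, (3.6) gives $\mathbb P(Q_N)\le\beta_i+2^{-n_N}$. By Fatou's lemma, $\mathbb P(\liminf Q_N)\le\beta_i$.

If $x_n\to z$ weakly, then $\{x_n\}$ is bounded and $\liminf\|x_n\|_1\ge\|z\|_1>C_{i-1}$. Thus $Q_N$ occurs for all large $N$. When $i=1$, boundedness alone implies this, since $C_0=-1$. ∎

Next we give the improvement of Theorem 1.1 that is possible when the zero is unique. Write $[x]_h=\max\{-h,\min\{h,x\}\}$.

**Theorem 3.3.** *Let $1<r<\infty$. There is a deterministic method with the following property. If $A\in\mathcal M(r,r)$ has exactly one zero $x^*$, then the outputs converge to $x^*$ in every $L_q$, $q<\infty$, that contains $x^*$. The outputs are truncations of the iterates of Lemma 2.4.*

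*Proof.* Let $v_n$ be those iterates, and let $d_1,d_2,\dots$ enumerate the polynomials with rational coefficients. The method queries $v_n$ and $d_n$ alternately. For $q\ge r$ put
$$m_n(q)=\inf\{\|x\|_q:x\in L_q,\ \langle d_j-x,Ad_j\rangle\ge0\text{ for }j\le n\}.$$
This quantity is nondecreasing in $n$ and in $q$, and $m_n(q)\le\|x^*\|_q$.

Suppose that $\sup_nm_n(q)<M<\infty$. The feasible sets, intersected with the closed ball of radius $M$ in $L_q$, are then nonempty, nested and weakly compact. A common point is a zero by Lemma 2.3(1), so $\|x^*\|_q\le M$. Thus
$$m_n(q)\uparrow\|x^*\|_q\in[0,\infty].\tag{3.7}$$

Call an integer $h\in[1,n]$ *safe at time $n$* if
$$\|[v_n]_h\|_q\le m_n(q)+1/h\quad\text{for all rational }q\in[r,r+h].$$
Let $h_n$ be the largest safe integer, or $0$ if there is none. The output is $[v_n]_{h_n}$.

Fix $h$. The function $c(q)=\|[x^*]_h\|_q$ is continuous. Choose $r=q_0<\dots<q_k=r+h$ with $c(q_{j+1})-c(q_j)\le1/(3h)$. By bounded convergence and (3.7), for all large $n$ and all $j$,
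$$\|[v_n]_h\|_{q_j}\le c(q_j)+\frac1{3h},\qquad m_n(q_j)\ge c(q_j)-\frac1{3h}.$$
Monotonicity in $q$ shows that $h$ is then safe. Therefore $h_n\to\infty$, and $[v_n]_{h_n}\to x^*$ in $L_r$.

Now let $q>r$ and $x^*\in L_q$. Letting rational exponents increase to $q$, we get
$$\|[v_n]_{h_n}\|_q\le\|x^*\|_q+1/h_n$$
for large $n$. Hence the outputs converge weakly to $x^*$ in $L_q$, and strongly by uniform convexity. ∎

We can now determine the optimal guarantees.

**Theorem 3.4.** *For every randomized method there are Borel probability measures $\nu$ and $\nu_1$ on $(1,\infty)$ such that, for all $1<p\le s\le q<\infty$,*
$$\sigma(p,s,q)\le\nu([s,q]),\qquad\sigma_1(p,s,q)\le\nu_1([p,q]).$$
*Conversely, let $r$ be drawn from any Borel probability measure $\nu$ on $(1,\infty)$. The iteration of Lemma 2.4 with exponent $r$ satisfies $\sigma(p,s,q)\ge\nu([s,q])$. The method of Theorem 3.3 with exponent $r$ satisfies $\sigma_1(p,s,q)\ge\nu([p,q])$.*

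*Proof.* We treat both bounds together. For a triple $\xi=(p,s,q)$, put $\varrho(\xi)=\sigma(\xi)$ and $\ell=s$ in the first case, and $\varrho(\xi)=\sigma_1(\xi)$ and $\ell=p$ in the second. Let $I(\xi)=[\ell,q]$. We claim that
$$\sum_{i=1}^m\varrho(\xi_i)\le1\quad\text{whenever }I(\xi_1),\dots,I(\xi_m)\text{ are pairwise disjoint}.\tag{3.8}$$

Suppose not. Discard the zero terms and order the rest so that $q_i<\ell_{i+1}$. Choose $0\le\beta_i<\varrho(\xi_i)$ with sum $1$. Apply Theorem 3.1 with
$$Y_i=L_{\ell_i}\quad(i\ge2),\qquad w_i\in L_{q_i}\setminus L_{\ell_{i+1}}\quad(i<m).$$
We obtain an index $i$ and a test problem whose only zero $z$ in $L_{\ell_i}$ belongs to $L_{q_i}$. Its restriction to $L_{p_i}$ lies in $\mathcal M(p_i,q_i)$, and in the second case has exactly one zero. A run that succeeds in $L_{s_i}$ must converge to $z$. Hence $\varrho(\xi_i)\le\beta_i$, a contradiction.

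It remains to apply the usual duality between packing and piercing intervals. Let $F(t)$ be the supremum of the sums in (3.8) over disjoint families contained in $(1,t]$. Then $F$ is nondecreasing and $0\le F\le1$. For $t<\ell$ we have $F(t)+\varrho(\xi)\le F(q)$, so
$$\varrho(\xi)\le F(q+)-F(\ell-).$$
The right side is the mass of $[\ell,q]$ under the Stieltjes measure of $F$. That measure has total mass at most $1$, and we complete it to a probability measure by adding a point mass.

For the converse, let $A\in\mathcal M(p,q)$. If $r\in[s,q]$, Lemma 2.4 applies to $A|_{L_r}$ and gives convergence in $L_r\subset L_s$. If the zero is unique and $r\in[p,q]$, Theorem 3.3 gives convergence in $L_q\subset L_s$.

Both families are measurable in the sense of Definition 2.1. Indeed, for Lipschitz $A:L_1\to L_\infty$, induction shows that the iterates $v_n\in L_1$ and their images $J_rv_n\in L_\infty$ depend continuously on $r$. The level $h_n$ is defined by countably many Borel conditions on $r$. ∎

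**Corollary 3.5.** *Let $\mathcal T$ be a nonempty set of triples $(p,s,q)$ with $1<p\le s\le q<\infty$.*

1. *A method with $\sigma=1$ on $\mathcal T$ exists if and only if the intervals $[s,q]$ have a common point.*
2. *A method with $\sigma_1=1$ on $\mathcal T$ exists if and only if the intervals $[p,q]$ have a common point.*
3. *Every randomized method satisfies $\sum_p\sigma(p,p,p)\le\sum_p\sigma_1(p,p,p)\le1$, where $p$ ranges over $(1,\infty)$.*

*In (1) and (2) the method can be taken deterministic.*

*Proof.* Compact intervals of full measure have the finite intersection property, hence a common point. Conversely, use a common point as the exponent $r$. For (3), note that $\sigma_1(p,p,p)\le\nu_1(\{p\})$. ∎

**Remark 1.** The triples $(p,p,p)$ and $(2,2,2)$, with $p<2$, show that Theorem 1.1 and Bruck's theorem cannot be realized by one method.

Knowing $p$ does not remove every obstruction. By part (1) applied to $(p,p,p)$ and $(p,2,2)$, no method solves all problems in $L_p$ and also converges in $L_2$ whenever there is a square integrable zero. By part (2), this becomes possible when the zero is unique.

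## 4. Applications

### 4.1. Application to integral equations

Let $\mathcal K$ be the closure of the finite sums $\sum g_j(t)g_j(u)$, $g_j\in\mathcal P$, under locally uniform convergence on $\mathbb C^2$. It is a completely metrizable cone of entire, symmetric, positive semidefinite kernels. For $k\in\mathcal K$ consider the equation
$$(S_kx)(t):=\int_0^1k(t,u)x(u)\,du=b(t).\tag{4.1}$$
A method has access to it through $Ax=S_kx-b$.

**Theorem 4.1.**

1. *Let $m\ge2$ and $1<p_1<\dots<p_m<\infty$. For any $m-1$ deterministic methods there are an index $i$ and an equation (4.1) with exactly one solution in $L_{p_i}$, such that none of the methods converges to it, even weakly in $L_1$.*
2. *Let $1<p<\infty$. Suppose that a deterministic method converges weakly in $L_1$ to $z$ whenever $z\in\mathcal E$ is the only solution of (4.1) in $L_p$. Then every $w\in L_1\setminus L_p$ is the only solution in $L_1$ of an equation (4.1) on which $\sup_n\|x_n\|_1=\infty$.*

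*Proof.* For (1), choose one of the methods uniformly at random. Apply the affine case of Theorem 3.1 with $Y_i=L_{p_i}$ for $i\ge2$, with $w_i\in L_{p_i}\setminus L_{p_{i+1}}$ for $i<m$, and with $\beta_i=1/m$. If one method converged, the probability of convergence would be at least $1/(m-1)>1/m$.

For (2), take $m=2$, $Y_2=L_p$, $w_1=w$ and $\beta_1=\beta_2=\frac12$. The hypothesis excludes the index $i=2$. ∎

Thus $m$ exponents require $m$ deterministic algorithms, even if the algorithm may be selected separately for each equation. By Lemma 2.4, $m$ algorithms suffice.

For the iteration (1.2) itself, failure is generic on both sides of its exponent.

**Theorem 4.2.** *Let $1<r<\infty$ and $z\in L_1$. Run (1.2) on $Ax=S_k(x-z)$ with exponent $r$, $x_1=0$, $\alpha_n=a_n$, and $\theta_n$ as in Section 2. For all $k$ in a dense $G_\delta$ subset of $\mathcal K$, the operator $S_k$ is injective on $L_1$ and the following hold.*

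1. *If $z\notin L_r$, then $\sup_n\|x_n\|_1=\infty$.*
2. *If $0\ne z\in L_\infty$, then $x_n\to z$ in $L_r$, but $\sup_n\|x_n\|_s=\infty$ for every $s>r$.*

*Proof.* The set of $k$ for which $t^j$ has uniform distance less than $1/N$ from $S_k(L_1)$ is open. It is dense, because for a finite sum the range of $S_k$ is the span of its polynomials, and we may add a small multiple of $t^ju^j$. For $k$ in all these sets, symmetry shows that a null vector of $S_k$ has all moments zero. Hence $S_k$ is injective.

Each $x_n\in L_r$ depends continuously on $k$, and $\|\cdot\|_s$ is lower semicontinuous on $L_r$. Put $s_N=1$ in case (1) and $s_N=r+1/N$ in case (2). Then
$$U_N=\{k:\|x_n\|_{s_N}>N\text{ for some }n\}$$
is open. By Baire's theorem and Lemma 2.4, it suffices to prove that each $U_N$ is dense.

Let $k_0=\sum_{j\le m}g_j(t)g_j(u)$, and suppose that $0\ne e\in L_1$ annihilates every $g_j$. Take a list spanning all polynomials that annihilate $e$, and add a small positive multiple of its kernel to $k_0$. By Lemma 2.5(1), this gives kernels $k$ arbitrarily close to $k_0$ with $\ker S_k=\mathbb Re$. It remains to choose $e$.

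In case (1), take $e=h-z$ with $h\in\mathcal P$ and $\|h\|_1>N$, using Lemma 2.5(2). The only zero in $L_r$ is $h$. By Lemma 2.4, $x_n\to h$, so $k\in U_N$.

In case (2), first arrange that $J_rz\notin\operatorname{span}\{g_j\}$. For this, add to the $g_j$ small polynomials that are linearly independent modulo $\operatorname{span}\{g_1,\dots,g_m,J_rz\}$. Next take a function in $L_r\setminus\bigcup_{s>r}L_s$. By Lemma 2.5 we can add a polynomial to it and obtain $e$ with
$$\langle e,g_j\rangle=0\quad(j\le m),\qquad\langle e,J_rz\rangle=1.$$
The iterates converge in $L_r$ to the point $z+ce$ of least norm on the line $z+\mathbb Re$. The derivative of $\frac12\|z+ce\|_r^2$ at $c=0$ equals $1$, so $c\ne0$. Thus the limit is not in $L_{s_N}$, and lower semicontinuity gives $k\in U_N$. ∎

**Remark 2.** For $p<2$ we have $L_{p'}\subset L_2\subset L_p$, so Bruck's original recursion is well defined for maps $L_p\to L_{p'}$ without any duality map. Part (1) with $r=2$ shows that it cannot replace (1.2).

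### 4.2. Application to convex optimization

Here a method may read $f(y_n)$ as well as $\nabla f(y_n)$. We require measurability as in Definition 2.1 for every $f$ whose gradient is Lipschitz from $L_1$ to $L_\infty$.

**Theorem 4.3.** *Fix such a randomized method. Let $\chi(p)$ be the infimum, over convex $f:L_p\to[0,\infty)$ with $1$-Lipschitz gradient and a unique minimizer, of the probability that the queries lie in $L_p$ and the outputs converge to the minimizer weakly in $L_1$. Then*
$$\sum_{1<p<\infty}\chi(p)\le1.$$
*In particular, $\chi(p)=0$ for all but countably many $p$.*

*Proof.* Step 1 of Lemma 3.2 fixes $f_G(y)$ together with $A_Gy$. Hence Theorem 3.1 holds for these methods, with the same proof. The restriction of $f_G$ to $L_p$ is convex and nonnegative, has a $1$-Lipschitz gradient, and is minimized exactly at the zeros of $A_G$ in $L_p$. The proof of (3.8), with $p_i=s_i=q_i$, now bounds every finite partial sum by $1$. ∎

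## 5. Illustration

The following explicit equation shows the ambiguity on which the lower bound rests.

**Example 1.** Let
$$k(t,u)=\sum_{j\ge1}\frac1{j!}\Big(t^j-\frac1{2j+1}\Big)\Big(u^j-\frac1{2j+1}\Big),\qquad Ax=S_k(x-1).$$
Since $\int_0^1t^{j-1/2}\,dt=2/(2j+1)$, comparison of moments shows that the null space of $S_k$ in $L_1$ is spanned by $t^{-1/2}$. The zeros of $A$ are therefore the functions $1-ct^{-1/2}$.

For $r\ge2$ the only zero in $L_r$ is the constant $1$, and the iteration of Lemma 2.4 converges to it. For $r=3/2$, the exponent used in the experiments of [2], the iteration converges to the zero of least $L_{3/2}$ norm. After the substitution $t=v^2$, its coefficient $c\in(0,1)$ is determined by
$$\int_0^c\sqrt{c/v-1}\,dv=\int_c^1\sqrt{1-c/v}\,dv.$$
This reads $\sqrt{1-c}=c\big(\frac\pi2+\operatorname{artanh}\sqrt{1-c}\big)$, so $c\approx0.301$. The limit is not square integrable, although the equation has a constant solution.

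## References

1. Ya. Alber and I. Ryazantseva, *Nonlinear Ill-posed Problems of Monotone Type*, Springer, 2006.
2. A. U. Bello, M. O. Uba, M. T. Omojola, M. A. Onyido and C. I. Udeani, *New method for computing zeros of monotone maps in Lebesgue spaces with applications to integral equations, fixed points, optimization, and variational inequality problems*, arXiv:2112.11074.
3. J. Ben-Artzi, A. C. Hansen, O. Nevanlinna and M. Seidel, *Can everything be computed? On the Solvability Complexity Index and towers of algorithms*, arXiv:1508.03280.
4. L. Blum and M. Blum, *Toward a mathematical theory of inductive inference*, Information and Control 28 (1975), 125–155.
5. R. E. Bruck, *A strongly convergent iterative solution of $0\in U(x)$ for a maximal monotone operator $U$ in Hilbert space*, J. Math. Anal. Appl. 48 (1974), 114–126.
6. R. E. Bruck, *On the weak convergence of an ergodic iteration for the solution of variational inequalities for monotone operators in Hilbert space*, J. Math. Anal. Appl. 61 (1977), 159–164.
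7. C. E. Chidume and K. O. Idu, *Approximation of zeros of bounded maximal monotone mappings, solutions of Hammerstein integral equations and convex minimization problems*, Fixed Point Theory Appl. 2016, Article 97.
8. S. Kamimura and W. Takahashi, *Strong convergence of a proximal-type algorithm in a Banach space*, SIAM J. Optim. 13 (2002), 938–945.
9. P. Mathé and B. Hofmann, *Regularization of the metric generalized inverse in Banach spaces and the dichotomy phenomenon*, arXiv:2606.26730.
10. L. D. Menikhes, *On the regularizability of mappings inverse to integral operators*, Dokl. Akad. Nauk SSSR 241 (1978), 282–285.
11. L. D. Menikhes, *On a sufficient condition for regularizability of linear inverse problem*, Mat. Zametki 82 (2007), 242–246.
12. F. Natterer, *Error bounds for Tikhonov regularization in Hilbert scales*, Applicable Anal. 18 (1984), 29–37.
13. A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
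14. Yu. Nesterov, *Smooth minimization of non-smooth functions*, Math. Program. 103 (2005), 127–152.
15. D. Pascali and S. Sburlan, *Nonlinear Mappings of Monotone Type*, Editura Academiei, Bucharest, 1978.
16. L. Pitt, *Probabilistic inductive inference*, J. ACM 36 (1989), 383–433.
17. C. H. Smith, *The power of pluralism for automatic program synthesis*, J. ACM 29 (1982), 1144–1165.
18. Z.-B. Xu and G. F. Roach, *Characteristic inequalities of uniformly convex and uniformly smooth Banach spaces*, J. Math. Anal. Appl. 157 (1991), 189–210.
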